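# Tolerances versus Ridge Penalties: Sharp Risk Gaps for Linear Restrictions in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Maasoumi (2026) impose uncertain restrictions through a tolerance on a quadratic form, and tune the tolerance toward the smallest fixed-tolerance risk. We determine how far this target can lie from the risk of the best fixed ridge penalty. The setting is fixed-design Gaussian regression with linear restrictions, squared Euclidean loss, and a Gram matrix with condition number at most $\kappa$. When the restriction and Gram matrices commute, as in canonical ridge, the best tolerance can be worse by the factor $(1+o(1))\log\kappa$ and no more. In that case no tolerance rule, even a data-driven one, is better by a factor above 16. For general linear restrictions, the largest loss has exact order $\kappa^{1/3}$ and the largest gain has exact order $\kappa/\log\kappa$. For canonical ridge, replacing their population Stein-type optimal tolerance by a penalty equal to its own shadow price can reduce risk by a factor of order $\sqrt\kappa$, and by no larger order. The upper bounds are free of the dimension, and the examples use at most three regressors.

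Keywords: model uncertainty; soft restrictions; shadow prices; ridge regression; collinearity; oracle risk.

JEL codes: C13, C52, C61.

## 1 Introduction

A researcher who partly trusts a set of restrictions can limit their total violation or put a price on it. The first choice gives a constrained estimator indexed by a *tolerance* $c$. The second gives a ridge estimator indexed by a *penalty* $\lambda$. For linear restrictions the two families trace the same curve in every sample, so the choice is usually regarded as one of convenience.

Lee and Maasoumi (2026), hereafter LM, build their framework on the tolerance. They define the risk $R(c)$ of the constrained estimator at a fixed $c$ and approximate it by a Stein-type criterion. Their inference is centered on the population minimizer $c^\dagger$ of that criterion. They relate the procedure to ridge regression through Lagrangian duality.

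Duality, however, holds one sample at a time. A fixed tolerance corresponds to a random penalty, so the two families have different risks. We ask how much the best tolerance can be improved by moving to a penalty, and how much it can gain by not doing so.

We answer both questions for fixed-design Gaussian regression with linear restrictions and the squared Euclidean loss of LM. Let $\kappa$ bound the condition number of the Gram matrix. Call the restrictions *aligned* if the matrix of their quadratic form commutes with the Gram matrix. The worst-case ratios of optimally tuned risks behave as follows when $\kappa\to\infty$.

| Restrictions | Best tolerance / best penalty | Best penalty / best tolerance |
|---|---|---|
| Aligned, including canonical ridge | $(1+o(1))\log\kappa$ | between 2 and 16 |
| General linear | exact order $\kappa^{1/3}$ | exact order $\kappa/\log\kappa$ |

The losses arise because a tolerance is a budget shared by all directions. When a precisely estimated coefficient comes out small, the budget it leaves unused passes to a poorly estimated direction, which spends it on noise. The gains arise because a binding tolerance removes sampling variation normal to the constraint surface.

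The tolerance $c^\dagger$ can do much worse than the best tolerance. In a canonical ridge problem with two regressors, the Stein-type criterion at $c^\dagger$ is at most $2/\kappa$. Ridge regression at the shadow price of $c^\dagger$ has risk at most $3/\kappa$. Yet the true risk $R(c^\dagger)$ is of order $\kappa^{-1/2}$. We show that this gap between a tolerance and its own shadow price has the largest possible order for canonical ridge.

The loss results concern tolerances that are nonrandom or independent of the estimation sample. They therefore apply to the population target of LM, and we make no corresponding claim for their same-sample plug-in rule. The lower bound with constant 16 covers every tolerance rule, including that one.

Section 1.1 reviews earlier work. Section 2 sets out the framework, and Section 3 establishes the table. Section 4 treats $c^\dagger$, and Section 5 concludes. Proofs are in the Appendix.

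### 1.1 Related literature

**Constraints and penalties.** The sample-wise equivalence of the two forms of ridge regression appears in Hoerl and Kennard (1970). Kato (2009) derives degrees of freedom for constrained shrinkage estimators, which differ from those of the penalized forms. The closest comparison of optimally tuned risks is that of Oymak and Hassibi (2016), building on Amelunxen et al. (2014). They show that the two forms have nearly equal small-noise risk in standard structured denoising problems. The design there is the identity, so $\kappa=1$. We treat every noise level and find that no uniform comparison survives collinearity. To our knowledge, none of the orders in the table was previously available.

**Limits of constrained least squares.** Chatterjee (2014) shows that least squares over a convex set can miss the minimax rate. Vaškevičius and Zhivotovskiy (2023) prove suboptimality over a Euclidean ball for distribution-free prediction with random design. Al-Ghattas (2026) studies how tightening a correct constraint can raise risk. In those results the constraint set is given. Our examples defeat every tolerance at once, including one chosen with knowledge of the true parameter.

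**Risk comparisons with ridge regression.** Dhillon et al. (2013) compare ridge with principal-components regression problem by problem. Wu et al. (2025) do the same for gradient descent. We adopt this style of comparison for the constrained form of ridge itself.

**Methods of proof.** We use the Gaussian isoperimetric inequality (Borell, 1975). The maximal inequality in Lemma 3.2 is a familiar device for ordered smoothers (see Kneip, 1994). Our change-of-measure steps follow the idea of Brown and Low (1996).

## 2 Theory framework

**Assumption 2.1 (Gaussian regression with linear restrictions).** We observe $Y=X\theta^0+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$, $\sigma>0$, and $X\in\mathbb R^{n\times p}$ is nonrandom with $S=X'X\succ0$. The restrictions are $g(\theta)=G\theta-r$ with $G\ne0$, and the credibility matrix $\Sigma$ is positive definite.

This assumption is maintained throughout. The restrictions may be false. Put
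$$h(\theta)=g(\theta)'\Sigma^{-1}g(\theta),\qquad Q=G'\Sigma^{-1}G.$$
For $c\ge\min h$ and $\lambda\ge0$, define
$$\hat\theta(c)=\arg\min_{h(\theta)\le c}\|Y-X\theta\|^2,\qquad \hat\theta_\lambda=\arg\min_\theta\{\|Y-X\theta\|^2+\lambda h(\theta)\}.$$
Set $\hat\theta_\infty=\hat\theta(\min h)$. The risks and their optimal values are
$$R(c)=\mathbb E\|\hat\theta(c)-\theta^0\|^2,\quad P(\lambda)=\mathbb E\|\hat\theta_\lambda-\theta^0\|^2,\quad R^*=\inf_cR(c),\quad P^*=\inf_\lambda P(\lambda).$$

**Definition 2.1 (Loss and gain from a tolerance).** Let $\mathrm{Loss}(\kappa)$ and $\mathrm{Gain}(\kappa)$ be the smallest constants such that
$$R^*\le\mathrm{Loss}(\kappa)\,P^*,\qquad P^*\le\mathrm{Gain}(\kappa)\,R^*$$
in every problem, of any dimension, in which $S$ has condition number at most $\kappa$. A problem is *aligned* if $QS=SQ$. The constants for aligned problems are $\mathrm{Loss}_{\rm al}(\kappa)$ and $\mathrm{Gain}_{\rm al}(\kappa)$. *Canonical ridge* is the aligned case $h(\theta)=\|\theta\|^2$.

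**Standardized form.** Let $\bar\theta$ minimize $h$, and let $s_{\min}$ be the smallest eigenvalue of $S$. Write $S^{-1/2}QS^{-1/2}=UDU'$ with $U$ orthogonal and $D=\operatorname{diag}(d_i)$. Change variables to $t=U'S^{1/2}(\theta-\bar\theta)/\sigma$. After relabeling $c$ and multiplying all risks by $s_{\min}/\sigma^2$, the problem becomes
$$y=\beta+z,\quad z\sim N(0,I_p),\qquad h(t)=t'Dt,\qquad \text{loss }\|t-\beta\|_W^2. \tag{1}$$
Here $\|x\|_W^2=x'Wx$ and $W=s_{\min}U'S^{-1}U$, so that
$$\kappa^{-1}I\preceq W\preceq I.$$
In an aligned problem, $W$ can be taken diagonal. For canonical ridge we may take $D=W$, after rescaling $c$ and $\lambda$.

Conversely, every such triple $(D,W,\beta)$ with $D\succeq0$ and $D\ne0$ comes from a regression. Take $\sigma=1$, $S=W^{-1}$, $G=D^{1/2}S^{1/2}$, $r=0$, $\Sigma=I$ and $\theta^0=S^{-1/2}\beta$.

**The two estimators.** In (1), the penalized estimator is $u_\lambda=A_\lambda y$, where
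$$A_\lambda=\operatorname{diag}(a_i(\lambda)),\qquad a_i(\lambda)=(1+\lambda d_i)^{-1},\qquad a_i(\infty)=1\{d_i=0\}.$$
Its risk is $P(\lambda)=B(\lambda)+V(\lambda)$, with
$$B(\lambda)=\|(I-A_\lambda)\beta\|_W^2,\qquad V(\lambda)=\sum_iW_{ii}a_i(\lambda)^2.$$
Both terms are continuous on $[0,\infty]$, and $V$ is nonincreasing.

The constrained estimator $v_c$ is the Euclidean projection of $y$ onto $\{h\le c\}$. By the Karush–Kuhn–Tucker conditions,
$$v_c=u_\mu,\qquad \mu=\min\{\lambda\in[0,\infty]:h(u_\lambda)\le c\}. \tag{2}$$
The sample shadow price $\mu$ depends only on $|y_1|,\dots,|y_p|$ and is nondecreasing in each of them. Moreover, $\{\mu\le\lambda\}=\{h(u_\lambda)\le c\}$, and $h(v_c)=c$ whenever $\mu>0$.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letter $C$ and all implied constants are absolute.

## 3 Finite-Sample Theory

We begin with two tools for comparing a random shadow price with a fixed penalty. We then treat aligned restrictions, followed by general ones.

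### 3.1 Matching a tolerance to a penalty

For finite $\lambda$, the variable $h(u_\lambda)$ has a continuous distribution. We choose the tolerance as one of its lower quantiles.

**Lemma 3.1 (Quantile matching).** In (1), fix $\lambda\in[0,\infty)$ and $L\ge0$. Choose $c$ so that $\mathcal I=\{h(u_\lambda)\le c\}$ has probability $\Phi(-L)$, and put $\Delta=v_c-u_\lambda$. Then
$$\mathbb E\|\Delta\|^2\le1+L^2,\qquad \mathbb E\|\Delta\|_W^2\le(1+L^2)\sqrt{P(\lambda)},\qquad \mathbb E\big[\|\Delta\|_W^2\,1_{\mathcal I}\big]\le e^{-L^2/2}\sqrt{P(\lambda)}.$$

**Proof.** See Appendix A.1.

**Lemma 3.2 (Noise under heavier shrinkage).** For $\mathcal J\subset\{1,\dots,p\}$, let $x_{\mathcal J}$ be $x$ with its entries outside $\mathcal J$ set to zero. For every $\lambda\in[0,\infty)$,
$$\mathbb E\sup_{\nu\in[\lambda,\infty]}\|(A_\nu z)_{\mathcal J}\|_W^2\le4V(\lambda).$$

**Proof.** See Appendix A.2.

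### 3.2 Aligned restrictions

**Theorem 3.1 (Loss under alignment).** As $\kappa\to\infty$,
$$\log\kappa-O\big((\log\kappa)^{1/2}\big)\le\mathrm{Loss}_{\rm al}(\kappa)\le\log\kappa+O\big((\log\kappa)^{2/3}\big).$$
The lower bound holds for canonical ridge with $\sigma=1$, $S=\operatorname{diag}(\kappa,1)$ and $\theta^0=((\log\kappa)^{-2},0)'$.

**Proof.** See Appendix A.3.

**Remark 3.1 (Interpretation).** To keep unused budget away from the noisy direction, the constraint must cut the precise coefficient by about $\sqrt{\log\kappa}$ standard errors. The resulting squared bias is the loss. A tolerance selected on independent data has risk $\mathbb E R(\hat c)\ge R^*$, so sample splitting does not avoid it. After a rotation, the example consists of two equally scaled regressors with correlation $(\kappa-1)/(\kappa+1)$.

**Theorem 3.2 (Lower bound for every tolerance rule).** Let $\hat c\ge\min h$ be any random tolerance, possibly depending on the sample and on $\theta^0$. Then
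$$\mathbb E\|\hat\theta(\hat c)-\theta^0\|^2\ge\begin{cases}P^*/16&\text{in every aligned problem,}\\ P^*/(16\kappa)&\text{whenever $S$ has condition number at most $\kappa$.}\end{cases}$$
Moreover, $2\le\mathrm{Gain}_{\rm al}(\kappa)\le16$ for all $\kappa\ge1$.

**Proof.** See Appendix A.4.

Under alignment, therefore, no refinement of the selection criterion takes the constrained estimator more than a constant factor below the best fixed ridge penalty.

### 3.3 General linear restrictions

Without alignment, biases from different restrictions can offset each other in the poorly estimated direction. Both ratios then grow polynomially, at different rates.

**Theorem 3.3 (Loss under general restrictions).** For all sufficiently large $\kappa$,
$$C^{-1}\kappa^{1/3}\le\mathrm{Loss}(\kappa)\le C\kappa^{1/3}.$$
The lower bound holds with three regressors.

**Proof.** See Appendix A.5.

**Theorem 3.4 (Gain under general restrictions).** For all sufficiently large $\kappa$,
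$$C^{-1}\frac{\kappa}{\log\kappa}\le\mathrm{Gain}(\kappa)\le C\frac{\kappa}{\log\kappa}.$$
The lower bound holds with two regressors.

**Proof.** See Appendix A.6.

**Remark 3.2 (Role of the credibility weights).** Suppose $Q\succ0$ has condition number $\omega$. In the variable $Q^{1/2}(\theta-\bar\theta)$, the problem is canonical ridge with condition number at most $\omega\kappa$. The two Euclidean losses agree up to scale within a factor $\omega$. Hence
$$R^*\le\omega\,\mathrm{Loss}_{\rm al}(\omega\kappa)\,P^*,\qquad P^*\le16\,\omega R^*.$$
Polynomial gaps thus require an ill-conditioned $Q$ as well as an ill-conditioned design.

## 4 Extension: the Stein-type optimal tolerance

We now turn from the best tolerance to the one targeted by LM, for canonical ridge. The active region is $0<c<\|\theta^0\|^2$. On it, the population shadow price $\lambda(c)>0$ and the pseudo-true parameter $\theta^*(c)$ solve
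$$\theta^*(c)=(S+\lambda(c)I)^{-1}S\theta^0,\qquad\|\theta^*(c)\|^2=c.$$
LM divide the sum of squares by $2n$, so their multiplier is $\lambda(c)/(2n)$.

With a fixed design, their Hessian is $S/n$ and their score variance is $\sigma^2S/n$. Their population criterion (LM, Section 3.5) is then
$$R_{\rm lin}(c)=\lambda(c)^2\|S^{-1}\theta^0\|^2+\sigma^2\operatorname{tr}(M_cSM_c), \tag{3}$$
where
$$M_c=K_c-\frac{K_c\theta^*(c)\theta^*(c)'K_c}{\theta^*(c)'K_c\theta^*(c)},\qquad K_c=(S+\lambda(c)I)^{-1}.$$
Let $c^\dagger$ minimize (3) over the active region.

**Theorem 4.1 (A tolerance against its own shadow price).** Consider canonical ridge, and let $S$ have condition number at most $\kappa$.

1. Every $c$ in the active region satisfies $R(c)\le27\sqrt\kappa\,P(\lambda(c))$.
2. If $\sigma=1$, $S=\operatorname{diag}(\kappa,1)$ and $\theta^0=(1,0)'$, then $c^\dagger$ is unique. For all sufficiently large $\kappa$,
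$$R_{\rm lin}(c^\dagger)\le\frac2\kappa,\qquad P(\lambda(c^\dagger))\le\frac3\kappa,\qquad R(c^\dagger)\ge\frac{0.16}{\sqrt\kappa}.$$

**Proof.** See Appendix A.7.

**Remark 4.1 (Interpretation).** In this example, Theorem 3.1 gives $R^*\le(3+o(1))\kappa^{-1}\log\kappa$. A better fixed tolerance therefore improves on $c^\dagger$ by a factor of order at least $\sqrt\kappa/\log\kappa$. The criterion finds a good shadow price, and the damage comes from holding the associated tolerance fixed. The example is consistent with the pointwise asymptotics of LM. With $S/n$ held fixed, it corresponds to a parameter of order $n^{-1/2}$, although the noncentrality of its $t$-statistic is $\sqrt\kappa$.

## 5 Conclusion

In Gaussian regression with linear restrictions, fixing a tolerance and fixing a penalty are different statistical decisions. We have found the exact order of the difference in both directions. Under alignment, a tolerance gains at most a constant and can lose $\log\kappa$. Without alignment, it can lose $\kappa^{1/3}$ or gain $\kappa/\log\kappa$. For canonical ridge, using the shadow price of $c^\dagger$ as a penalty can improve on $c^\dagger$ by order $\sqrt\kappa$, and by no larger order.

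We have not determined the exact value of $\mathrm{Gain}_{\rm al}$ or the leading constants in Theorems 3.3 and 3.4. Nonlinear restrictions and non-Gaussian errors are also left open.

## References

Al-Ghattas, O. (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3:224–294.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381.

Dhillon, P. S., Foster, D. P., Kakade, S. M., and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research*, 14:1505–1511.

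Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12:55–67.

Kato, K. (2009). On the degrees of freedom in shrinkage estimation. *Journal of Multivariate Analysis*, 100:1338–1352.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics*, 22:835–866.

Lee, J. and Maasoumi, E. (2026). Informativeness under model uncertainty: shadow prices and ridge penalties. arXiv:2604.15571.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16:965–1029.

Vaškevičius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29:473–495.

Wu, J., Bartlett, P. L., Kakade, S. M., Lee, J. D., and Yu, B. (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.

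## Appendix

Let $N$ be standard normal. We work in the standardized form (1) unless stated otherwise, and use four standard facts.

First, let $F$ be a closed set with $\Pr(y\in F)\ge\Phi(\alpha)$. Gaussian isoperimetry gives $\Pr(\operatorname{dist}(y,F)>t)\le1-\Phi(\alpha+t)$ for $t\ge0$. Hence
$$\mathbb E\operatorname{dist}(y,F)^2\le\mathbb E(N-\alpha)_+^2. \tag{A.1}$$

Second, for $L\ge0$,
$$\mathbb E(N-L)_+^2=\int_0^\infty t^2\varphi(t+L)\,dt\le\tfrac12e^{-L^2/2}. \tag{A.2}$$

Third, the likelihood ratio of $N(\beta+\gamma,I)$ to $N(\beta,I)$ has second moment $e^{\|\gamma\|^2}$. By Cauchy–Schwarz,
$$\mathbb E|f(y+\gamma)|\le e^{\|\gamma\|^2/2}\big(\mathbb Ef(y)^2\big)^{1/2}. \tag{A.3}$$

Fourth, the squared Frobenius norm of $W^{1/2}A_\lambda$ is $V(\lambda)\le P(\lambda)$. Hence
$$\|A_\lambda x\|_W^2\le P(\lambda)\|x\|^2\quad\text{for all }x. \tag{A.4}$$

### A.1 Proof of Lemma 3.1

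Write $A=A_\lambda$, $F=\{x:h(Ax)=c\}$ and $\delta=\operatorname{dist}(y,F)$.

**Step 1: A pointwise bound.** The function $\mathcal L(t)=\|y-t\|^2+\lambda h(t)$ satisfies
$$\mathcal L(t)=\mathcal L(u_\lambda)+\|t-u_\lambda\|_{A^{-1}}^2.$$
If $x\in F$, then $Ax$ is feasible and $h(v_c)\le c=h(Ax)$. Thus $\mathcal L(v_c)\le\mathcal L(Ax)$, which gives
$$\|\Delta\|_{A^{-1}}\le\|A(x-y)\|_{A^{-1}}\le\|x-y\|.$$
It follows that $\|\Delta\|\le\|\Delta\|_{A^{-1}}\le\delta$. By $W\preceq I$ and (A.4), we also have
$$\|\Delta\|_W^2\le\|W^{1/2}AW^{1/2}\|_{\rm op}\|\Delta\|_{A^{-1}}^2\le\sqrt{P(\lambda)}\,\delta^2.$$

**Step 2: The distance to $F$.** On $\mathcal I^c$, $\delta$ is the distance to $\{x:h(Ax)\le c\}$, a set of probability $\Phi(-L)$. On $\mathcal I$, it is the distance to $\{x:h(Ax)\ge c\}$, a set of probability $\Phi(L)$. By (A.1),
$$\mathbb E[\delta^21_{\mathcal I^c}]\le\mathbb E(N+L)_+^2,\qquad\mathbb E[\delta^21_{\mathcal I}]\le\mathbb E(N-L)_+^2.$$
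The right sides sum to $1+L^2$. Together with Step 1 and (A.2), this proves all three claims. ∎

### A.2 Proof of Lemma 3.2

Order the coordinates so that $d_1\le\dots\le d_p$. For $\nu\ge\lambda$, the ratios $a_i(\nu)/a_i(\lambda)$ lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts shows that $(A_\nu z)_{\mathcal J}$ is a convex combination of the partial sums
$$Z_k=\sum_{i\le k,\ i\in\mathcal J}a_i(\lambda)z_ie_i,\qquad k=0,\dots,p.$$
The sequence $\|Z_k\|_W$ is a submartingale. Doob's inequality gives $\mathbb E\max_k\|Z_k\|_W^2\le4\mathbb E\|Z_p\|_W^2\le4V(\lambda)$. ∎

### A.3 Proof of Theorem 3.1

Put $\ell=\log\kappa$, and let $\kappa$ be large.

**Step 1: Upper bound.** By continuity, it suffices to compare $R^*$ with $P=P(\lambda)$ for each finite $\lambda$. Write $a_i=a_i(\lambda)$. Let $\eta=\ell^{-1/3}\le1/2$ and $\mathcal H=\{i:a_i>1-\eta\}$. Since $W$ is diagonal,
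$$\sum_{i\notin\mathcal H}W_{ii}(a_i^2+\beta_i^2)\le\frac P{\eta^2},\qquad \frac1\kappa\le W_{ii}\le\frac P{(1-\eta)^2}\quad(i\in\mathcal H). \tag{A.5}$$
If $\mathcal H$ is empty, then every $d_i$ is positive. In that case $v_0=0$ and $R(0)\le P/\eta^2$, which is sufficient.

Otherwise $P\ge1/(4\kappa)$. Apply Lemma 3.1 with $L^2=\ell$. The event $\mathcal I$ contributes at most $\sqrt{P/\kappa}\le2P$ to $\mathbb E\|\Delta\|_W^2$.

On $\mathcal I^c$ we have $\mu>\lambda$, so $|\Delta_i|\le a_i|y_i|$. Use this bound for $i\notin\mathcal H$, and use $\mathbb E\|\Delta\|^2\le1+\ell$ for the coordinates in $\mathcal H$. Then (A.5) gives
$$\mathbb E\|\Delta\|_W^2\le P\Big(2+\frac1{\eta^2}+\frac{1+\ell}{(1-\eta)^2}\Big)=P\big(\ell+O(\ell^{2/3})\big).$$
Minkowski's inequality yields $R(c)\le P(\ell+O(\ell^{2/3}))$.

**Step 2: A family of examples.** In the original coordinates, take canonical ridge with $\sigma=1$, $S=\operatorname{diag}(\kappa,1)$ and $\theta^0=(b/\sqrt\kappa,0)'$. The unrestricted estimator is $\tilde\theta=((b+z_1)/\sqrt\kappa,\ z_2)'$, and
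$$P(\lambda)=\frac{\kappa+\lambda^2b^2/\kappa}{(\kappa+\lambda)^2}+\frac1{(1+\lambda)^2}. \tag{A.6}$$
Either $\hat\theta(c)=\tilde\theta$, or $\|\hat\theta(c)\|^2=c$ and $|\hat\theta_1(c)|\le|\tilde\theta_1|$. Therefore
$$\hat\theta_2(c)^2\ge\min\{z_2^2,\ (c-\tilde\theta_1^2)_+\}. \tag{A.7}$$

**Step 3: Every tolerance loses.** Take $b=\sqrt\kappa/\ell^2$. With $\lambda=\ell\sqrt\kappa$, equation (A.6) gives $\kappa P^*\le1+2/\ell^2$. Put $T=\sqrt{\ell-8\log\ell}-2$, so that $T+2\le b\le\kappa$ for large $\kappa$.

If $\sqrt{\kappa c}\le b-T$, the first coordinate alone gives $\kappa R(c)\ge T^2$.

If $\sqrt{\kappa c}>b-T$, consider the event
$$-T-2\le z_1\le-T-1,\qquad|z_2|\ge1.$$
Its probability is at least $0.3\,\varphi(T+2)$. On this event, (A.7) gives
$$\kappa\hat\theta_2(c)^2\ge\min\{\kappa,\ (b-T)^2-(b-T-1)^2\}\ge b-T.$$
Since $\varphi(T+2)=\ell^4/\sqrt{2\pi\kappa}$, we obtain $\kappa R(c)\ge\ell^2/C\ge T^2$ for large $\kappa$.

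In both cases $\kappa R(c)\ge T^2$. Hence $R^*/P^*\ge T^2/(1+2/\ell^2)=\ell-O(\sqrt\ell)$. ∎

### A.4 Proof of Theorem 3.2

By (2), it suffices to bound $\mathbb E\inf_{\nu\in[0,\infty]}\|u_\nu-\beta\|_W^2$ from below. We may assume $P^*>0$.

**Step 1: Aligned problems.** Change signs so that every $\beta_i\ge0$. Put $\chi_i=1\{z_i<0\}$ and $\xi_i=\chi_i\min(z_i^2,1)$. The $i$th error of $u_\nu$ is $a_i(\nu)z_i-(1-a_i(\nu))\beta_i$. Its two terms have the same sign when $z_i<0$. Thus
$$\|u_\nu-\beta\|_W^2\ge\sum_iW_{ii}a_i(\nu)^2\xi_i+\sum_iW_{ii}(1-a_i(\nu))^2\beta_i^2\chi_i. \tag{A.8}$$
The first sum is nonincreasing in $\nu$, and the second is nondecreasing. Since $\mathbb E\min(N^2,1)=1-2\varphi(1)>1/2$, we have $\mathbb E\xi_i>1/4$ and $\mathbb E\xi_i\chi_j>1/8$ for all $i,j$.

Suppose $V(\lambda_0)=B(\lambda_0)$ for some $\lambda_0\in[0,\infty]$. The common value is at least $P^*/2$. Use the first sum in (A.8) for $\nu\le\lambda_0$ and the second for $\nu\ge\lambda_0$. For some nonrandom probability vectors $\pi$ and $\tilde\pi$, this gives
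$$\inf_\nu\|u_\nu-\beta\|_W^2\ge\frac{P^*}2\min\Big\{\sum_i\pi_i\xi_i,\ \sum_j\tilde\pi_j\chi_j\Big\}.$$
Both averages lie in $[0,1]$, so their minimum is at least their product. The expectation of the right side is therefore at least $P^*/16$.

If no such $\lambda_0$ exists, then $V(\infty)>B(\infty)$, because $V(0)>0=B(0)$. So $V(\infty)\ge P^*/2$. The first sum in (A.8), evaluated at $\nu=\infty$, then gives the bound $P^*/8$.

**Step 2: General problems.** Apply Step 1 with the loss matrix $I$, and use $\kappa^{-1}I\preceq W\preceq I$.

**Step 3: A gain of two.** Take $p=1$, $D=W=1$ and $\beta\to\infty$. Then $P^*=\beta^2/(1+\beta^2)\to1$. The tolerance $c=\beta^2$ has risk at most $\mathbb E(-N)_+^2=1/2$. ∎

### A.5 Proof of Theorem 3.3

**Step 1: Upper bound when the ridge risk is large.** Fix a finite $\lambda$, and write $P=P(\lambda)$ and $A=A_\lambda$. If $P\ge\kappa^{-2/3}$, Lemma 3.1 with $L=0$ gives
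$$R^*\le2P+2\sqrt P\le4\kappa^{1/3}P.$$

**Step 2: Upper bound when the ridge risk is small.** Suppose $P<\kappa^{-2/3}$. Let $\mathcal H=\{i:a_i(\lambda)>1/2\}$, with complement $\mathcal J$. Then
$$\|\beta_{\mathcal J}\|^2\le4\|(I-A)\beta\|^2\le4\kappa P\le4\kappa^{1/3}. \tag{A.9}$$
If $\mathcal H$ is empty, then $v_0=0$. By (A.4) and (A.9),
$$R(0)\le2B(\lambda)+2\|A\beta\|_W^2\le10\kappa^{1/3}P.$$

Otherwise $P\ge V(\lambda)\ge1/(4\kappa)$. Apply Lemma 3.1 with $L^2=\log\kappa$. As before, $\mathcal I$ contributes at most $2P$ to $\mathbb E\|\Delta\|_W^2$. On $\mathcal I^c$ we have $\mu>\lambda$, and we write
$$\Delta=\Delta_{\mathcal H}+((A_\mu-A)\beta)_{\mathcal J}+(A_\mu z)_{\mathcal J}-(Az)_{\mathcal J}.$$
On this event, (A.4) and (A.9) give
$$\|\Delta_{\mathcal H}\|_W^2\le4P\|\Delta\|^2,\qquad\|((A_\mu-A)\beta)_{\mathcal J}\|_W^2\le P\|\beta_{\mathcal J}\|^2\le4\kappa^{1/3}P.$$
By Lemma 3.2, each of the last two terms has mean squared $W$-norm at most $4P$ on $\mathcal I^c$. Since $\mathbb E\|\Delta\|^2\le1+\log\kappa$, we conclude that
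$$R(c)\le C(\log\kappa+\kappa^{1/3})P\le C\kappa^{1/3}P.$$

**Step 3: The example.** Put $d=\kappa^{1/3}$ and $w=(0,1,-1)'$, and take
$$D=\operatorname{diag}(1,d,2d),\qquad\beta=\Big(0,\ \sqrt d+\frac1{2\sqrt d},\ \sqrt d\Big)',\qquad W=\frac1\kappa I+\Big(1-\frac1\kappa\Big)\frac{ww'}2.$$
At $\lambda=1$,
$$\mathbb E\,w'(u_1-\beta)=\frac{\beta_2}{1+d}-\frac{\beta_3}{1+2d}-\frac1{2\sqrt d}=O(d^{-3/2}).$$
Also $\operatorname{Var}(w'u_1)\le2/d^2$ and $\mathbb E\|u_1-\beta\|^2=O(d)$. Since $\kappa=d^3$, it follows that $P^*=O(d^{-2})$. It remains to prove $\liminf_{d\to\infty}dR^*>0$.

Suppose instead that $dR(c_d)\to0$ along some sequence $d\to\infty$ and some nonrandom tolerances $c_d$. Write $v(y)$ for the projection at $c_d$, and $v_i$ for its coordinates. Put
$$f(y)=\sqrt d\,w'(v(y)-\beta).$$
Since $W\succeq ww'/2$, we have $\mathbb Ef(y)^2\to0$. By (A.3), both $f(y)$ and $f(y+w)$ tend to zero in probability. A zero tolerance gives $f=-1/2$, so eventually $c_d>0$ and $\mu<\infty$.

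**Step 4: The shadow price cannot be very small.** With probability tending to one, $y_2>1$ and $y_3>1$. Let $\bar v$ and $\bar\mu$ be the projection and shadow price at $y+w$. On this event the last two coordinates of $v$ and $\bar v$ are positive, and we claim that
$$w'(\bar v-v)\ge(1+2\mu d)^{-1}. \tag{A.10}$$
There are three cases.

- If $\mu=\bar\mu=0$, the left side equals 2.
- If $\bar\mu\le\mu$ and $\mu>0$, then $\bar v_2\ge v_2+(1+\mu d)^{-1}$ and $|\bar v_1|\ge|v_1|$. Since $h(\bar v)\le c_d=h(v)$, we get $\bar v_3\le v_3$.
- If $\bar\mu>\mu$, then $\bar v_3\le v_3-(1+2\mu d)^{-1}$ and $|\bar v_1|\le|v_1|$. Since $h(\bar v)=c_d\ge h(v)$, we get $\bar v_2\ge v_2$.

This proves (A.10). Hence $\sqrt d/(1+2\mu d)\le f(y+w)-f(y)$ with probability tending to one. It follows that $\mu d\to\infty$ in probability.

**Step 5: Contradiction.** Both $y_2/\sqrt d$ and $y_3/\sqrt d$ tend to one in probability. By Step 4,
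$$\sqrt d\,v_2=\frac{1+o_p(1)}\mu,\qquad\sqrt d\,v_3=\frac{1+o_p(1)}{2\mu},\qquad f(y)=\frac{1+o_p(1)}{2\mu}-\frac12.$$
Since $f(y)\to0$, we obtain $\mu\to1$ in probability. The constraint therefore binds with probability tending to one, and
$$c_d=\frac{z_1^2}4+\frac32+o_p(1).$$
This is impossible, because $c_d$ is nonrandom and $z_1^2$ has a fixed nondegenerate distribution. ∎

### A.6 Proof of Theorem 3.4

For the upper bound, fix $c$ and put $\rho=R(c)$. Write $v=v(y)$ for the projection, and $v_i$ for its coordinates. If $c=0$, then $v=u_\infty$ and $P^*\le\rho$. Assume $c>0$, so that $\mu$ is finite. Let $\lambda_0$ be a median of $\mu$.

**Step 1: Reduction to small $\rho$.** If $\lambda_0>0$, then $\Pr(\mu=\lambda_0)\le\Pr(h(u_{\lambda_0})=c)=0$. Thus $\Pr(h(u_{\lambda_0})\le c)=1/2$, and Lemma 3.1 gives $\mathbb E\|v-u_{\lambda_0}\|^2\le1$. If $\lambda_0=0$, then $\Pr(h(y)\le c)\ge1/2$, and (A.1) gives the same bound.

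Hence $P^*\le2\rho+2$. This is at most $4\sqrt\kappa\,\rho$ when $\rho\ge\kappa^{-1/2}$. From now on, assume $\rho<\kappa^{-1/2}$.

**Step 2: Reduction to the ridge variance.** Since $v-\beta=A_\mu z-(I-A_\mu)\beta$, on the event $\{\mu\ge\lambda_0\}$ we have
$$\inf_{\lambda\ge\lambda_0}B(\lambda)\le2\|v-\beta\|_W^2+2\sup_{\nu\ge\lambda_0}\|A_\nu z\|_W^2.$$
This event has probability at least $1/2$. By Lemma 3.2, the infimum is at most $4\rho+16V(\lambda_0)$. Since $V$ is nonincreasing,
$$P^*\le4\rho+17V(\lambda_0). \tag{A.11}$$
Put $T=\frac12\sqrt{\log\kappa}$, and take $\kappa$ large enough that $T\ge1$. We split $V(\lambda_0)$ according to whether $|\beta_i|\le T$.

**Step 3: Small means.** Conditionally on $|y_1|,\dots,|y_p|$, the shadow price $\mu$ is fixed. The $y_i$ are conditionally independent, with variances $y_i^2\operatorname{sech}^2(\beta_iy_i)$. Conditional risk is at least conditional variance, so
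$$\rho\ge\sum_iW_{ii}a_i(\lambda_0)^2\,\mathbb E\big[y_i^2\operatorname{sech}^2(\beta_iy_i)\,1\{\mu\le\lambda_0\}\big]. \tag{A.12}$$

Let $\mathcal E_i$ be the event that the shadow price is at most $\lambda_0$ when $y_i$ is replaced by $1/4$. This event is independent of $y_i$. By monotonicity of $\mu$, it contains $\{\mu\le\lambda_0,\ |y_i|\ge1/4\}$. Its probability is therefore at least $1/2-1/5=3/10$. Again by monotonicity, $\mu\le\lambda_0$ on $\mathcal E_i\cap\{1/8\le y_i\le1/4\}$.

Since $\operatorname{sech}x\ge e^{-|x|}$, for $|\beta_i|\le T$ the expectation in (A.12) is at least
$$\frac3{10}\cdot\frac{\varphi(T+1/4)}8\cdot\frac{e^{-T/2}}{64}\ge C^{-1}e^{-T^2}=C^{-1}\kappa^{-1/4}.$$
Consequently,
$$\sum_{|\beta_i|\le T}W_{ii}a_i(\lambda_0)^2\le C\kappa^{1/4}\rho. \tag{A.13}$$

**Step 4: Large means.** Suppose $\beta_i>T$. The case $\beta_i<-T$ follows by changing the sign of that coordinate. Put $\rho_i=\mathbb E(v_i-\beta_i)^2$. By (2), $v_i(x)\le(x_i)_+$ for every $x$. Thus $v_i\le\beta_i-1$ when $z_i\le-1$, and $\rho_i\ge\Phi(-1)>1/7$.

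Define the shift $\gamma=TWe_i/\sqrt{W_{ii}}$. Since $W\preceq I$,
$$\|\gamma\|\le T,\qquad\gamma_i=T\sqrt{W_{ii}}<\beta_i,\qquad|\gamma'x|\le T\|x\|_W\quad\text{for all }x.$$
A Euclidean projection onto a closed convex set satisfies
$$\|v(y)-v(y-\gamma)\|^2\le\gamma'\big(v(y)-v(y-\gamma)\big).$$
The right side is at most $T\|v(y)-\beta\|_W+T\|v(y-\gamma)-\beta\|_W$. By (A.3), for large $\kappa$,
$$\mathbb E\|v(y)-v(y-\gamma)\|^2\le2Te^{T^2/2}\sqrt\rho\le\kappa^{-1/8}\sqrt{\log\kappa}\le1.$$

On the other hand, $v_i(y-\gamma)\le\beta_i-\gamma_i$ whenever $z_i\le0$. Therefore
$$\tfrac12T^2W_{ii}=\tfrac12\gamma_i^2\le\mathbb E\big(v_i(y-\gamma)-\beta_i\big)^2\le2\rho_i+2\le16\rho_i.$$
The $\rho_i$ sum to at most $\mathbb E\|v-\beta\|^2\le\kappa\rho$. Hence
$$\sum_{|\beta_i|>T}W_{ii}\le\frac{128\,\kappa\rho}{\log\kappa}. \tag{A.14}$$
Combining (A.11), (A.13) and (A.14) gives $P^*\le C\rho\,\kappa/\log\kappa$. Taking the infimum over $c$ proves the upper bound.

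**Step 5: The example.** Put $K=\sqrt{2\log\kappa}$ and $w=(1,1)'$. For $d\ge1$, take
$$D=\operatorname{diag}(1,d),\qquad\beta=(\sqrt\kappa+K,\ -K)',\qquad W=\frac1\kappa I+\Big(1-\frac1\kappa\Big)\frac{ww'}2.$$
Since $W_{11}\ge1/2$ and $\beta_1^2\ge\kappa$, for every $d$ and $\lambda$,
$$P(\lambda)\ge\tfrac12a_1(\lambda)^2+(1-a_1(\lambda))^2\ge\tfrac13.$$

Take $c=\kappa$ and let $d\to\infty$. The feasible ellipses decrease to the segment $[-\sqrt\kappa,\sqrt\kappa]\times\{0\}$. The projections are uniformly bounded and converge to the projection onto this segment. The limiting estimation error is
$$(-K,K)'+(\zeta,0)',\qquad|\zeta|\le(-z_1-K)_+.$$
The first vector is orthogonal to $w$. By bounded convergence and (A.2),
$$\lim_{d\to\infty}R(\kappa)\le\frac{4K^2}\kappa+e^{-K^2/2}=\frac{8\log\kappa+1}\kappa.$$
Thus some finite $d$ gives $P^*/R^*\ge\kappa/(24\log\kappa+6)$. ∎

### A.7 Proof of Theorem 4.1

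**Step 1: Changing the tolerance.** In standardized form, canonical ridge has $h(t)=\|t\|_W^2$ with $W$ diagonal. For $c\le\bar c$, we claim that
$$\|v_{\bar c}-v_c\|_W^2\le\bar c-c. \tag{A.15}$$
If $h(y)\le c$, both estimators equal $y$. Otherwise $h(v_c)=c$. Each coordinate of $v_c$ then lies between zero and the same coordinate of $v_{\bar c}$. So the left side of (A.15) is at most $h(v_{\bar c})-h(v_c)\le\bar c-c$.

**Step 2: Proof of part 1.** Put $\lambda=\lambda(c)$, $P=P(\lambda)$ and $m=A_\lambda\beta$. Then $\|m\|_W^2=c>0$.

If every $a_i(\lambda)\le1/2$, then $\|v_c\|_W^2\le c\le\|\beta\|_W^2\le4P$. Hence $R(c)\le16P$.

Otherwise $P\ge1/(4\kappa)$. Write
$$h(u_\lambda)=c+2m'WA_\lambda z+\|A_\lambda z\|_W^2.$$
The middle term is a nondegenerate centered normal variable, and the last term has mean at most $P$. By symmetry and Markov's inequality,
$$\Pr(h(u_\lambda)\le c)\le\tfrac12,\qquad\Pr(h(u_\lambda)\le c+4P)\ge\tfrac14.$$
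Hence some $\bar c\in[c,c+4P]$ satisfies $\Pr(h(u_\lambda)\le\bar c)=\Phi(-L)$ with $0\le L\le1$. Decompose
$$v_c-\beta=(v_c-v_{\bar c})+(v_{\bar c}-u_\lambda)+(u_\lambda-\beta).$$
By (A.15) and Lemma 3.1,
$$R(c)\le3\big(4P+2\sqrt P+P\big)\le(15+12\sqrt\kappa)P\le27\sqrt\kappa\,P.$$

**Step 3: The criterion in the example.** Return to the original coordinates. Here $\theta^*(c)=(\sqrt c,0)'$ and $\sqrt c=\kappa/(\kappa+\lambda)$, where $\lambda=\lambda(c)$ ranges over $(0,\infty)$. Thus $M_c=e_2e_2'/(1+\lambda)$, and (3) becomes
$$R_{\rm lin}(c)=\frac{\lambda^2}{\kappa^2}+\frac1{(1+\lambda)^2}.$$
This function is strictly convex in $\lambda$. Its minimizer $\lambda^\dagger$ solves $\lambda(1+\lambda)^3=\kappa^2$, so
$$\lambda^\dagger\le\sqrt\kappa\le1+\lambda^\dagger.$$
It follows that $R_{\rm lin}(c^\dagger)\le2/\kappa$. Equation (A.6) with $b=\sqrt\kappa$ gives $P(\lambda^\dagger)\le3/\kappa$.

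**Step 4: The true risk.** We have $c^\dagger=1-(2+o(1))/\sqrt\kappa$ and $\tilde\theta_1=1+z_1/\sqrt\kappa$. Hence $\sqrt\kappa\,(c^\dagger-\tilde\theta_1^2)\to2(-1-z_1)$. By (A.7) and Fatou's lemma,
$$\liminf_{\kappa\to\infty}\sqrt\kappa\,R(c^\dagger)\ge2\,\mathbb E(N-1)_+=2\{\varphi(1)-\Phi(-1)\}>0.16.$$
∎
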